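\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rmq}{Remark}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\LOT}{\mathrm{LOT}}
\newcommand{\DLOT}{\mathrm{DLOT}}
\newcommand{\BLOT}{\mathrm{BLOT}}
\newcommand{\KM}{\mathrm{KM}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}

\title{Debiasing Low-rank Optimal Transport:\\
Block Covariances, Higher-Order Approximation and Minimax Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

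\begin{document}
\maketitle

\begin{abstract}
Subtracting two self-transport terms from entropic optimal transport (OT) has two benefits: it produces a divergence, and it improves the order at which the OT cost is approximated. Scetbon and Cuturi (2022) obtained the first benefit for low-rank OT (LOT). We ask whether the second is also available, for the quadratic cost on $\R^d$. We show that their debiased cost, like any correction that is additive in the two marginals, can keep the error $r^{-2/d}$ of LOT at rank $r$. The bias can nevertheless be read off the low-rank coupling itself, by comparing the two covariance matrices of each block in the Bures metric. This closed-form correction is exact at every rank when the Monge map is affine. When the map is bi-Lipschitz with a Lipschitz derivative, it squares the error, to $r^{-4/d}$. Applied to $n$ samples, it estimates the OT cost at the rate $n^{-1/2}+(\log n/n)^{4/(d+2)}$, against $n^{-2/d}$ for empirical OT in high dimension, and it recovers the Monge map at the minimax rate up to a logarithm. These rates hold for all approximate solutions of LOT, with a linear dependence on the optimization error.
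\end{abstract}

\section{Introduction}
Large optimal transport (OT) problems are usually replaced by a regularized problem that is cheaper to solve. The price is a bias, and the order of that bias decides how much regularization one can afford.

\textbf{Debiasing entropic OT.} The Sinkhorn divergence subtracts from the entropic cost the average of two self-transport costs. It is nonnegative and metrizes weak convergence \citep{feydy}. It is also more accurate: for regular measures, its error is quadratic in the regularization strength, which leads to better estimators of the Wasserstein distance \citep{chizat}. For transport maps the effect of this centering is more mixed \citep{pooladian}.

\textbf{Debiasing low-rank OT.} Low-rank OT (LOT) restricts the coupling to be a mixture of $r$ product measures, or \emph{blocks} \citep{forrow,scp}. \citet{sc} bound its approximation error, by a multiple of $r^{-2/d}$ for the quadratic cost when a Monge map exists. They also introduce a debiased cost, DLOT, modeled on the Sinkhorn divergence, prove that it is nonnegative, and identify its self-transport terms with $k$-means. This suggests a question that seems not to have been asked: \emph{does debiasing make LOT a more accurate approximation of OT, and if DLOT does not, what does?} The closest proposal is that of \citet{forrow}, who keep only the displacement of the block centroids and leave the convergence rate of their estimator open. \citet{halmos} and \citet{schmidt} relate low-rank factors to the Monge map, through a co-clustering property and through constant-factor approximations of the LOT objective respectively. We know of no result that extracts the OT cost from a solution of LOT with an error of smaller order than $r^{-2/d}$.

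\textbf{Our Contributions.} \textit{(i)} We show that neither DLOT nor any other additive correction improves the order $r^{-2/d}$. \textit{(ii)} We correct LOT with the covariances of its blocks, and prove that the error becomes $O(r^{-(2+2s)/d})$ for a $C^{1,s}$ Monge map, $0<s\le1$. \textit{(iii)} We prove a finite-sample version, which gives an estimator of the cost that improves on empirical OT and a near-minimax estimator of the map. The main step is structural: in any nearly optimal low-rank coupling, the Monge map sends the source of most blocks almost exactly onto their target.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\ball(x,t)$ for a closed ball and $[r]=\{1,\dots,r\}$. All measures are compactly supported in $\R^d$, and the ground cost is always $|x-y|^2$, so that $\OT=W_2^2$.

\section{Background on Low-rank Optimal Transport}
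A \emph{factorization} of rank $r$ of a pair $(\mu,\nu)$ is a family $F=(\lambda_k,\mu_k,\nu_k)_{k\in[r]}$ of positive weights and probability measures with $\sum_k\lambda_k\mu_k=\mu$ and $\sum_k\lambda_k\nu_k=\nu$. Let $z_k,y_k$ be the means of $\mu_k,\nu_k$, and $\Sigma_k,\Gamma_k$ their covariance matrices. The coupling $\sum_k\lambda_k\mu_k\otimes\nu_k$ has cost
\begin{equation}\label{eq-cost}
\cost(F)=\sum_{k=1}^r\lambda_k\big(|z_k-y_k|^2+\tr\Sigma_k+\tr\Gamma_k\big).
\end{equation}
The minimum over $F$ is $\LOT_r(\mu,\nu)$. As this problem is not convex, we keep track of the \emph{optimization error}
\[
\eta(F)\eqdef\cost(F)-\LOT_r(\mu,\nu).
\]
The debiased cost of \citet{sc} is
\[
\DLOT_r(\mu,\nu)\eqdef\LOT_r(\mu,\nu)-\tfrac12\big[\LOT_r(\mu,\mu)+\LOT_r(\nu,\nu)\big].
\]
We denote the $k$-means cost by $\KM_r(\mu)\eqdef\min_{z_1,\dots,z_r}\int\min_k|x-z_k|^2d\mu(x)$. If $\mu$ has a bounded density, then $\KM_r(\mu)$ is at least a constant times $r^{-2/d}$, since $r$ balls whose radius is a small multiple of $r^{-1/d}$ carry at most half of the mass.

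\section{The Bias of DLOT}
When the Monge map is affine, the bias of LOT can be computed exactly. The following extends the identity $\LOT_r(\mu,\mu)=2\KM_r(\mu)$ of \citet{sc}. The proof is in Appendix~\ref{proof-affine}.

\begin{prop}\label{prop-affine}
Let $\mu$ have a density, and let $\nu=T_\#\mu$ with $T(x)=Ax+b$ and $A$ symmetric positive definite. Then
\[
\LOT_r(\mu,\nu)=\OT(\mu,\nu)+2\,\KM_r\big((A^{1/2})_\#\mu\big),
\]
and every optimal factorization satisfies $\nu_k=T_\#\mu_k$ for all $k$.
\end{prop}

Let $\mu^{(t)}$ be the image of $\mu$ under $x\mapsto tx$, for $t>0$. By Proposition~\ref{prop-affine}, the bias between $\mu^{(t)}$ and $\mu^{(t')}$ is $2tt'\KM_r(\mu)$. It is multiplicative in the two scales, so no additive correction can remove it.

\begin{coro}\label{coro-dlot}
If $\mu$ has a density, then
\[
\DLOT_r(\mu^{(t)},\mu^{(t')})=\OT(\mu^{(t)},\mu^{(t')})-(t-t')^2\KM_r(\mu).
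\]
Moreover, for arbitrary functionals $G_r,G'_r$, the quantity $\LOT_r(\alpha,\beta)-G_r(\alpha)-G_r'(\beta)$ differs from $\OT(\alpha,\beta)$ by at least $\KM_r(\mu)/2$ for some $\alpha,\beta\in\{\mu^{(1)},\mu^{(2)}\}$.
\end{coro}
Indeed, the four signed errors satisfy $e_{11}+e_{22}-e_{12}-e_{21}=2\KM_r(\mu)$. Dropping the traces in \eqref{eq-cost}, as \citet{forrow} do, does not help either: on optimal factorizations of these pairs it gives the same value as DLOT.

\section{Approximation Error of Bures-Debiased LOT as a Function of Rank}
Formula \eqref{eq-cost} charges each block for an independent coupling. We charge it instead for the optimal coupling of two Gaussians with the same first two moments \citep{gelbrich}. Set $\Phi(\Sigma,\Gamma)\eqdef\tr(\Sigma^{1/2}\Gamma\Sigma^{1/2})^{1/2}$, so that $\tr\Sigma+\tr\Gamma-2\Phi(\Sigma,\Gamma)$ is the squared Bures distance.

\begin{defn}
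The \emph{Bures-debiased cost} of a factorization $F$ of $(\mu,\nu)$ is
\[
\BLOT(F)\eqdef\cost(F)-2\sum_{k=1}^r\lambda_k\Phi(\Sigma_k,\Gamma_k).
\]
Let $A_k\eqdef\Sigma_k^{-1/2}(\Sigma_k^{1/2}\Gamma_k\Sigma_k^{1/2})^{1/2}\Sigma_k^{-1/2}$ if $\Sigma_k$ is invertible, and $A_k\eqdef0$ otherwise. The \emph{map} of $F$ is
\[
T_F\eqdef\sum_{k=1}^r\lambda_k\frac{d\mu_k}{d\mu}\,T_k,\qquad T_k(x)\eqdef y_k+A_k(x-z_k).
\]
\end{defn}

The factorization is still chosen by minimizing $\cost(F)$, and the correction is applied afterwards. For measures with $n$ atoms it takes $O(nrd^2+rd^3)$ operations, whereas DLOT requires two more nonconvex problems.

Sums of Gaussian transport costs also define the distance between Gaussian mixtures of \citet{chen} and \citet{delon}. \citet{lin} use Wasserstein costs between the conditional laws of anchors, and \citet{flamary} study the map $T_F$ for $r=1$. What is new here is that the blocks \emph{selected by LOT} make these expressions accurate to higher order. The affine case is a first sign of this. There, Proposition~\ref{prop-affine} gives $\Gamma_k=A\Sigma_kA$, hence $A_k=A$ and $\Phi(\Sigma_k,\Gamma_k)=\tr(A\Sigma_k)$.

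\begin{coro}
In the setting of Proposition~\ref{prop-affine}, for all $r$ and $d$, every optimal factorization satisfies $\BLOT(F)=\OT(\mu,\nu)$ and $T_F=T$ $\mu$-almost everywhere.
\end{coro}

For nonlinear maps we make the following assumption. From now on, $c$, $C$ and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\Omega,d,L,s)$.

\begin{assum}\label{assum}
Let $L\ge1$ and $s\in(0,1]$. The set $\Omega\subset\R^d$ is compact and convex with nonempty interior, and $\mu$ is a probability measure on $\Omega$ with a density between $1/L$ and $L$. Moreover $\nu=T_\#\mu$, where $T=\nabla\varphi$, $\varphi\in C^2(\Omega)$, and on $\Omega$
\[
|T|\le L,\qquad L^{-1}I\preceq\nabla^2\varphi\preceq LI,\qquad\|\nabla^2\varphi(x)-\nabla^2\varphi(x')\|\le L|x-x'|^s .
\]
\end{assum}

The densities need not be continuous. By Caffarelli's theory, the assumption holds with $s=1$ for smooth positive densities on smooth uniformly convex bodies \citep[Theorem 12.50]{villani}. Our main result is the following. It is proved in Appendices~\ref{app-master} and~\ref{proof-main}.

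\begin{prop}\label{prop-main}
Under Assumption~\ref{assum}, $\LOT_r(\mu,\nu)-\OT(\mu,\nu)\ge c\,r^{-2/d}$ for all $r\geq1$. On the other hand, every factorization $F$ of rank $r$ of $(\mu,\nu)$ satisfies
\[
|\BLOT(F)-\OT(\mu,\nu)|+\|T_F-T\|_{L^2(\mu)}^2\le C\big(r^{-(2+2s)/d}+\eta(F)\big).
\]
\end{prop}

For $s=1$, accuracy $\epsilon$ is therefore reached with a rank of order $\epsilon^{-d/4}$, while LOT needs $\epsilon^{-d/2}$.

\begin{rmq}
Here is the idea for $s=1$. Typical blocks have diameter $h=r^{-1/d}$. The excess cost of $F$ is exactly the sum of two Bregman clustering objectives with common centers, one for the measures $\mu_k$ and one for the measures $(T^{-1})_\#\nu_k$. The two divergences have order $h^2$ and differ by $O(h^3)$. The two clusterings should thus disagree on a fraction $O(h)$ of the mass, and the Bures distance is quadratic in this disagreement, which gives $h^2\cdot h^2$. The work consists in proving this with no prior knowledge of the blocks, which may be soft, thin, nearly coincident or spread out.
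\end{rmq}

The exponent is sharp for $s=1$, at least on the line. See Appendix~\ref{proof-sharp} for the proof.

\begin{prop}\label{prop-sharp}
Let $\mu$ be uniform on $[0,1]$, $T(x)=x+x^2$ and $\nu=T_\#\mu$. Every optimal factorization of rank $r$ satisfies $\OT(\mu,\nu)-\BLOT(F)\ge c\,r^{-4}$.
\end{prop}

\section{Sample Complexity of Bures-Debiased LOT}
Let $\hat\mu_n$ and $\hat\nu_n$ be the empirical measures of i.i.d.\ samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. The deviation bound of \citet{sc} for $\LOT_r$ has order $\sqrt{r/n}$, and a sampling error of that size would cancel much of what debiasing gains. We show that the sampling error of $\BLOT$ is much smaller, apart from a linear term that does not depend on $r$. Define the Kantorovich potentials and that term by
\begin{gather*}
\psi_1(x)\eqdef|x|^2-2\varphi(x),\qquad\psi_2(T(x))\eqdef|T(x)|^2-2\langle x,T(x)\rangle+2\varphi(x),\\
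\xi_n\eqdef\int\psi_1\,d(\hat\mu_n-\mu)+\int\psi_2\,d(\hat\nu_n-\nu).
\end{gather*}
In this section $\Omega=[0,1]^d$. For a factorization $F$ of $(\hat\mu_n,\hat\nu_n)$, the map $T_F$ is defined only at the points $X_i$. To extend it, divide $\Omega$ into dyadic cubes with side in $(r^{-1/d}/2,r^{-1/d}]$. On each cube, let $\hat T_F$ be a least-squares affine fit to the pairs $(X_i,T_F(X_i))$ with $X_i$ in that cube. The next result is proved in Appendix~\ref{proof-stat}.

\begin{prop}\label{prop-stat}
Let Assumption~\ref{assum} hold with $\Omega=[0,1]^d$ and $d\ge3$. Let $n\ge2$ and $r\log n\le cn$. With probability at least $1-n^{-2}$, every factorization $F$ of rank $r$ of $(\hat\mu_n,\hat\nu_n)$ satisfies
\[
|\BLOT(F)-\OT(\mu,\nu)-\xi_n|+\|\hat T_F-T\|^2_{L^2(\mu)}\le C\Big(r^{-(2+2s)/d}+r^{-2/d}\,\frac{r\log n}{n}+\eta(F)\Big).
\]
\end{prop}

Here $\eta(F)$ is the optimization error in the empirical problem. Balancing the first two terms gives the following.

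\begin{coro}\label{coro-stat}
In the same setting, let $\beta_n\eqdef(\log n/n)^{(2+2s)/(d+2s)}$. Let $F_n$ be a measurably chosen factorization of $(\hat\mu_n,\hat\nu_n)$ of rank $\lfloor(n/\log n)^{d/(d+2s)}\rfloor$ with $\eta(F_n)\le\beta_n$. Then, for $n\ge C$,
\[
\E|\BLOT(F_n)-\OT(\mu,\nu)|\lesssim n^{-1/2}+\beta_n,
\]
and $\|\hat T_{F_n}-T\|_{L^2(\mu)}^2\lesssim\beta_n$ with probability at least $1-n^{-2}$. If $d<4+2s$ and the two samples are independent, then $\sqrt n\,(\BLOT(F_n)-\OT(\mu,\nu))$ converges in law to $\mathcal N(0,\mathrm{Var}_\mu\psi_1+\mathrm{Var}_\nu\psi_2)$.
\end{coro}

For $d\ge5$, the error of $\OT(\hat\mu_n,\hat\nu_n)$ is of order $n^{-2/d}$ even when $T$ is the identity \citep{chizat,mnw}. Corollary~\ref{coro-stat} improves this exponent for every $s>0$. For maps, \citet[Theorem 2]{hr} prove the minimax lower bound $n^{-2\alpha/(2\alpha-2+d)}$ on the squared $L^2(\mu)$ risk over $\alpha$-smooth maps on the cube. With $\alpha=1+s$, this is $\beta_n$ up to the logarithm. That exponent is attained by their wavelet semi-dual estimator and, for smooth densities, by the plug-in estimators of \citet{mbnw}. To our knowledge it had not been attained by a low-rank method.

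\paragraph{Conclusion.} The self-transport terms make DLOT nonnegative, but they do not improve its order of approximation. The covariances of the blocks do, and they turn a solution of LOT into a near-minimax estimator of the Monge map. Our results have limits. The constants depend on $d$, sharpness for the cost is proved only for $d=s=1$, and we do not claim that $\BLOT$ separates measures. Most importantly, the gain requires $\eta(F)=o(r^{-2/d})$. Since LOT contains $k$-means, local solvers carry no such guarantee. Whether their stationary points enjoy the same cancellation remains open.

\begin{thebibliography}{99}\small
\bibitem[Banerjee et~al.(2005)]{banerjee} A.~Banerjee, S.~Merugu, I.~Dhillon, J.~Ghosh. Clustering with Bregman divergences. \emph{JMLR}, 2005.
\bibitem[Boucheron et~al.(2005)]{bbl} S.~Boucheron, O.~Bousquet, G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 2005.
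\bibitem[Chen et~al.(2019)]{chen} Y.~Chen, T.~Georgiou, A.~Tannenbaum. Optimal transport for Gaussian mixture models. \emph{IEEE Access}, 2019.
\bibitem[Chizat et~al.(2020)]{chizat} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X.~Vialard, G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\bibitem[Delon and Desolneux(2020)]{delon} J.~Delon, A.~Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. \emph{SIAM J. Imaging Sci.}, 2020.
\bibitem[Feydy et~al.(2019)]{feydy} J.~Feydy, T.~S\'ejourn\'e, F.-X.~Vialard, S.~Amari, A.~Trouv\'e, G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem[Flamary et~al.(2019)]{flamary} R.~Flamary, K.~Lounici, A.~Ferrari. Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. arXiv preprint, 2019.
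\bibitem[Forrow et~al.(2019)]{forrow} A.~Forrow, J.-C.~H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger, J.~Weed. Statistical optimal transport via factored couplings. \emph{AISTATS}, 2019.
\bibitem[Gelbrich(1990)]{gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 1990.
\bibitem[Graf et~al.(2012)]{glp} S.~Graf, H.~Luschgy, G.~Pag\`es. The local quantization behavior of absolutely continuous probabilities. \emph{Ann. Probab.}, 2012.
\bibitem[Gruber(2004)]{gruber} P.~Gruber. Optimum quantization and its applications. \emph{Adv. Math.}, 2004.
\bibitem[Halmos et~al.(2025)]{halmos} P.~Halmos, J.~Gold, X.~Liu, B.~Raphael. Hierarchical refinement: optimal transport to infinity and beyond. \emph{ICML}, 2025.
\bibitem[H\"utter and Rigollet(2021)]{hr} J.-C.~H\"utter, P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 2021.
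\bibitem[Leighton and Shor(1989)]{ls} T.~Leighton, P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 1989.
\bibitem[Lin et~al.(2021)]{lin} C.-H.~Lin, M.~Azabou, E.~Dyer. Making transport more robust and interpretable by moving data through a small number of anchor points. \emph{ICML}, 2021.
\bibitem[Manole et~al.(2024)]{mbnw} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 2024.
\bibitem[Manole and Niles-Weed(2024)]{mnw} T.~Manole, J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.}, 2024.
\bibitem[Pooladian et~al.(2022)]{pooladian} A.-A.~Pooladian, M.~Cuturi, J.~Niles-Weed. Debiaser beware: pitfalls of centering regularized transport maps. \emph{ICML}, 2022.
\bibitem[Scetbon and Cuturi(2022)]{sc} M.~Scetbon, M.~Cuturi. Low-rank optimal transport: approximation, statistics and debiasing. \emph{NeurIPS}, 2022. arXiv:2205.12365.
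\bibitem[Scetbon et~al.(2021)]{scp} M.~Scetbon, M.~Cuturi, G.~Peyr\'e. Low-rank Sinkhorn factorization. \emph{ICML}, 2021.
\bibitem[Schmidt et~al.(2026)]{schmidt} H.~Schmidt, P.~Halmos, B.~Raphael. Transport clustering: solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.
\bibitem[Shor and Yukich(1991)]{sy} P.~Shor, J.~Yukich. Minimax grid matching and empirical measures. \emph{Ann. Probab.}, 1991.
\bibitem[Villani(2009)]{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary materials}

\section{On the Structure of Nearly Optimal Factorizations}\label{app-master}
We prove one deterministic estimate that covers both the population and the empirical problems. Let Assumption~\ref{assum} hold, put $h\eqdef r^{-1/d}$, and let $\gamma_1,\gamma_2$ be probability measures on $\Omega$. We study factorizations of rank $r$ of $(\gamma_1,T_\#\gamma_2)$.

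\subsection{Reduction to a clustering problem}\label{app-reduction}
Define the two Bregman divergences
\[
B_1(x,z)\eqdef\varphi(x)-\varphi(z)-\langle T(z),x-z\rangle,\qquad B_2(x,z)\eqdef B_1(z,x).
\]
Taylor's formula gives, for $i=1,2$,
\begin{equation}\label{eq-B}
\frac{|x-z|^2}{2L}\le B_i(x,z)\le\frac{L|x-z|^2}2,\qquad|\nabla_zB_i|\le L|x-z|,\qquad|B_1-B_2|\lesssim|x-z|^{2+s}.
\end{equation}
By expanding both sides, one checks that for $x,x',\zeta\in\Omega$
\begin{align}
|x-T(x')|^2&=\psi_1(x)+\psi_2(T(x'))+2B_1(x,x'),\label{eq-dual}\\
B_1(x,x')&=B_1(x,\zeta)+B_2(x',\zeta)-\langle x-\zeta,T(x')-T(\zeta)\rangle.\label{eq-three}
\end{align}
Let $\Lambda\eqdef\int\psi_1d\gamma_1+\int\psi_2\circ T\,d\gamma_2$. If $\gamma_1=\gamma_2=\mu$, then \eqref{eq-dual} shows that $\Lambda=\OT(\mu,\nu)$.

As $T$ is injective, a factorization $F$ is the same as two partitions of unity $(p_k^1)_k$ and $(p_k^2)_k$ on $\Omega$ with $\int p_k^1d\gamma_1=\int p_k^2d\gamma_2=\lambda_k>0$. The correspondence is $\lambda_k\mu_k=p_k^1\gamma_1$ and $\lambda_k\nu_k=T_\#(p_k^2\gamma_2)$. Integrating \eqref{eq-dual} and \eqref{eq-three} over each block gives $\cost(F)=\Lambda+2E(F)$, where for \emph{any} $\zeta_1,\dots,\zeta_r\in\Omega$
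\begin{equation}\label{eq-E}
E(F)=\sum_{k}\Big[\sum_{i=1}^2\int B_i(x,\zeta_k)\,p_k^i\,d\gamma_i-\lambda_k\langle z_k-\zeta_k,\,y_k-T(\zeta_k)\rangle\Big].
\end{equation}
For a finite family $Z$ of points of $\Omega$, set
\[
m_i^Z(x)\eqdef\min_{z\in Z}B_i(x,z),\qquad J(Z)\eqdef\sum_{i}\int m_i^Z\,d\gamma_i,\qquad J_j\eqdef\min_{Z\in\Omega^j}J(Z).
\]
Choosing $\zeta_k=z_k$ removes the inner products in \eqref{eq-E}, as in the centroid identity of \citet{banerjee}. With $Z=(z_k)_k$ we get
\begin{equation}\label{eq-regret}
E(F)=J(Z)+\sum_i\int\reg_i\,d\gamma_i,\qquad\reg_i(x)\eqdef\sum_kp_k^i(x)\big(B_i(x,z_k)-m_i^Z(x)\big)\ge0.
\end{equation}

\subsection{Statement of the estimate}
Let $\mathcal G$ be the vector space spanned by $\varphi$ and the polynomials of degree at most $2$. Let $\mathcal S_M$ be the class of Boolean combinations of at most $M$ sets $\{x\in\Omega:g(x)\ge0\}$ with $g\in\mathcal G$. We call $(\gamma_1,\gamma_2)$ \emph{$(M,\delta)$-regular} if
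\begin{equation}\label{eq-reg}
|\gamma_i(S)-\mu(S)|\le\delta\sqrt{h^d\mu(S)}+\delta^2h^d\qquad\text{for all }S\in\mathcal S_M\text{ and }i=1,2.
\end{equation}
We put $\eps\eqdef h^s+\delta$.

\begin{prop}\label{prop-master}
There are constants $M$ and $\eps_0>0$ with the following property. Suppose that $(\gamma_1,\gamma_2)$ is $(M,\delta)$-regular with $\eps\le\eps_0$, and that either $\gamma_1=\gamma_2$, or $\Omega=[0,1]^d$ and $d\ge3$. Then every factorization $F$ of rank $r$ satisfies
\[
|\BLOT(F)-\Lambda|+\|T_F-T\|^2_{L^2(\gamma_1)}\lesssim h^2\eps^2+\eta(F).
\]
\end{prop}

The rest of this appendix proves Proposition~\ref{prop-master}, under its hypotheses. The constants $K$ and $\kappa$ of Lemma~\ref{lem-delone} are fixed first, in that order. Every set to which we apply \eqref{eq-reg} is a Boolean combination of a number of basic sets that is bounded in terms of $K,\kappa,L,d$, and this determines $M$. The constant $\eps_0$ is chosen last.

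We record three consequences of \eqref{eq-reg}. First,
\begin{equation}\label{eq-R1}
\tfrac12\mu(S)-2\delta^2h^d\le\gamma_i(S)\le2\mu(S)+2\delta^2h^d\qquad(S\in\mathcal S_M).
\end{equation}
Second, by convexity, $\Omega\cap\ball(x,t)$ contains a ball of radius $ct$ if $x\in\Omega$ and $t\le\operatorname{diam}\Omega$. Hence $\gamma_i(\ball(x,t))\asymp t^d$ for $C\delta^{2/d}h\le t\le\operatorname{diam}\Omega$, and the upper bound persists for larger $t$. All radii to which we apply this are at least a fixed multiple of $h$, so it applies once $\eps_0$ is small. Third, integrating over the level sets of $g\in\mathcal G$ gives
\begin{equation}\label{eq-R2}
\Big|\int_Sg\,d(\gamma_i-\mu)\Big|\lesssim\delta h^d\sup_S|g|\qquad\text{if }S\in\mathcal S_{M-1}\text{ and }\mu(S)\lesssim h^d.
\end{equation}

\subsection{Nearly optimal centers are evenly spread}
The next two lemmas adapt classical insertion and deletion arguments for optimal quantizers \citep{gruber,glp} to approximate minimizers of $J$.

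\begin{lemma}\label{lem-incr}
We have $J_j-J_{j+1}\ge ch^{d+2}$ for $1\le j<r$, and $J_j-J_{j+1}\le Ch^{d+2}$ for $j\ge r$.
\end{lemma}
\begin{proof}
Let $j<r$ and let $Z$ attain $J_j$. By comparing volumes, some $x_0\in\Omega$ is at distance at least $c_1h$ from $Z$. On $\Omega\cap\ball(x_0,c_1h/(4L))$, \eqref{eq-B} gives $B_i(\cdot,x_0)\le c_1^2h^2/(32L)$ and $m_i^Z\ge c_1^2h^2/(8L)$. So adding $x_0$ lowers $J$ by at least $ch^{d+2}$.

Let $j\ge r$ and let $Z=(z_k)$ attain $J_{j+1}$. Covering $\Omega$ by $r$ balls of radius $Ch$ shows that $J(Z)\lesssim h^2$. For each $i$, partition $\Omega$ into sets $V_k^i$ on which $m_i^Z=B_i(\cdot,z_k)$. Let $a_k=\sum_i\gamma_i(V_k^i)$, $b_k=\sum_i\int_{V_k^i}m_i^Zd\gamma_i$ and $t_k=\min_{l\ne k}|z_l-z_k|$. The balls $\ball(z_k,t_k/2)$ have disjoint interiors, so $\sum_k(a_k+b_k/h^2+t_k^d)\lesssim1$. One of the terms of this sum is $O(h^d)$. Deleting the corresponding point, and using its nearest neighbor instead, raises $J$ by at most $C(b_k+a_kt_k^2)\lesssim h^{d+2}$.
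\end{proof}

\begin{lemma}\label{lem-delone}
There are constants $K\ge1\ge\kappa>0$ such that the following holds. For $Z\in\Omega^r$, let $\Delta=J(Z)-J_r$ and $H=\{x\in\Omega:\dist(x,Z)>Kh\}$. Let $I_0\subset[r]$ be a maximal set of indices whose points are at mutual distance at least $\kappa h$. Then
\[
\sum_i\int_H\dist(x,Z)^2d\gamma_i\lesssim\Delta,\qquad(r-|I_0|)\,h^{d+2}\lesssim\Delta .
\]
If $\Delta=0$, then $H=\emptyset$ and $I_0=[r]$.
\end{lemma}
\begin{proof}
Let $t=Kh/(4L)$ and let $Z'$ be a maximal $t$-separated subset of $H$, with $N$ points. Every point of $H$ is within $t$ of $Z'$. If $x\in\Omega$ is within $t$ of $Z'$, then $\dist(x,Z)\ge Kh/2$, and so $m_i^{Z'}(x)\le m_i^Z(x)/4$ by \eqref{eq-B}. The gain $G=J(Z)-J(Z\cup Z')$ therefore satisfies
\[
G\ge c\sum_i\int_H\dist(x,Z)^2d\gamma_i\qquad\text{and}\qquad G\ge cN(Kh)^{d+2}.
\]
The second bound uses the disjoint balls of radius $t/3$ around $Z'$, and $c$ does not depend on $K$. By Lemma~\ref{lem-incr}, $G\le J(Z)-J_{r+N}\le\Delta+CNh^{d+2}$. Fix $K$ so large that the last term is at most $G/2$. Then $G\le2\Delta$, which proves both claims about $H$.

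Now delete the $q=r-|I_0|$ points with indices outside $I_0$. Each of them is within $\kappa h$ of a remaining point. If $x\notin H$, any minimizer of $B_i(x,\cdot)$ over $Z$ is within $LKh$ of $x$. So outside $H$ the function $m_i$ changes only on a set of $\gamma_i$-mass at most $Cqh^d$, and there it rises by at most $C\kappa h^2$, by \eqref{eq-B}. On $H$, its new value is $O(\dist(x,Z)^2)$. With Lemma~\ref{lem-incr},
\[
cqh^{d+2}\le J_{r-q}-J_r\le C\Delta+C\kappa qh^{d+2},
\]
where $C$ does not depend on $\kappa$. It remains to take $\kappa$ small.
\end{proof}

Set $R\eqdef2LK$. We will use two elementary facts. First, by \eqref{eq-B},
\begin{equation}\label{eq-far}
B_i(x,z)-m_i^Z(x)\ge\frac{|x-z|^2}{4L}>h^2\qquad\text{if }x\notin H\text{ and }|x-z|>Rh.
\end{equation}
Second, if $|z-z'|\ge\kappa h$, then $B_1(\cdot,z)-B_1(\cdot,z')$ is affine, with gradient of norm $|T(z)-T(z')|\ge\kappa h/L$. So for any ball $D$ of radius $Rh$ and any $\theta\ge\eps$, \eqref{eq-R1} gives
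\begin{equation}\label{eq-slab}
\gamma_i\big(\{x\in D:|B_1(x,z)-B_1(x,z')|\le\theta h^2\}\big)\lesssim\theta h^d.
\end{equation}

\subsection{The clustering problem is a tight relaxation}
The problem $J_r$ ignores the constraint that the two sides of a block have equal mass. We show that restoring this constraint has only a second-order cost. The use of Hall's condition with a bound of discrepancy by perimeter goes back to \citet{ls} and \citet{sy}.

\begin{lemma}\label{lem-comp}
There is a factorization $F$ of rank $r$ with $E(F)\le J_r+Ch^2\eps^2$.
\end{lemma}
\begin{proof}
Let $Z=(\zeta_k)$ attain $J_r$. By Lemma~\ref{lem-delone}, $H$ is empty and the $\zeta_k$ are $\kappa h$-separated. Partition $\Omega$ into cells $V_k$ according to the smallest index that minimizes $B_1(x,\zeta_k)$. By \eqref{eq-B},
\[
\Omega\cap\ball(\zeta_k,\kappa h/(4L))\subset V_k\subset\ball(\zeta_k,LKh).
\]
Let $\theta=C_0\eps$ for a large constant $C_0$. We may assume $\theta\le1$. Define
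\[
V_k^+=\{x\in\Omega:B_1(x,\zeta_k)\le m_1^Z(x)+\theta h^2\},
\]
and let $W$ be the set of points lying in at least two of the $V_k^+$. By \eqref{eq-far}, $V_k^+\subset\ball(\zeta_k,Rh)$. By separation and \eqref{eq-slab},
\begin{equation}\label{eq-layer}
\gamma_i(W\cap\ball(\zeta_k,Rh))\lesssim\theta h^d,\qquad\gamma_i(W)\lesssim\theta.
\end{equation}

\emph{Step 1: balancing the masses.} We claim that there is a partition of unity $(p_k^1)$ with $p_k^1=0$ outside $V_k^+$ and $\int p_k^1d\gamma_1=\gamma_2(V_k)$. If $\gamma_1=\gamma_2$, take $p_k^1=1_{V_k}$. Otherwise $\Omega=[0,1]^d$ and $d\ge3$. For $I\subset[r]$, write $V_I=\bigcup_{k\in I}V_k$ and $V_I^+=\bigcup_{k\in I}V_k^+$. Apply the max-flow min-cut theorem to the atoms of the finite algebra generated by the $V_k^+$. The claim then reduces to Hall's condition, $\gamma_1(V_I^+)\ge\gamma_2(V_I)$ for all $I$.

Fix $I$. Partition $\Omega$ into dyadic cubes of side $\ell\in(h/2,h]$, which we call boxes. Two boxes are adjacent if they share a face. A box is \emph{mixed} if its union with the adjacent boxes meets both $V_I$ and $\Omega\setminus V_I$. Let $N$ be the number of mixed boxes. We prove that
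\begin{equation}\label{eq-hall}
|\gamma_1(V_I)-\gamma_2(V_I)|\le C\delta h^dN,\qquad\gamma_1(V_I^+\setminus V_I)\ge c\,\theta h^dN,
\end{equation}
with $c$ and $C$ independent of $C_0$. Hall's condition follows for $C_0$ large.

For the first bound, let $U$ be the union of the boxes contained in $V_I$. The set $V_I\setminus U$ is covered by mixed boxes $Q$. Each $V_I\cap Q$ belongs to $\mathcal S_M$, so it contributes $O(\delta h^d)$. To treat $U$, let $g_j$ be the function equal, on each dyadic cube of side $2^j\ell$, to the Lebesgue average of $1_U$ on that cube. Thus $g_0=1_U$, and the last $g_j$ is constant. For a dyadic cube $P$ of side $2^j\ell$, $j\ge1$, let $b(P)$ count the adjacent pairs of boxes in $P$ of which exactly one lies in $U$. At each level, $\sum_Pb(P)\le2dN$. The $L^1$ Poincar\'e inequality on a cube gives $\int_P|1_U-g_j|\,dx\lesssim2^j\ell^db(P)$. So on each child $P'$ of $P$, the function $g_{j-1}-g_j$ is a constant of size $O(2^{-j(d-1)}b(P))$. Moreover $|\gamma_1(P')-\gamma_2(P')|\lesssim\delta h^d2^{jd/2}$ by \eqref{eq-reg}. Summing over all cubes and using $d\ge3$,
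\[
|\gamma_1(U)-\gamma_2(U)|\lesssim\delta h^dN\sum_{j\ge1}2^{j(1-d/2)}\lesssim\delta h^dN.
\]

For the second bound, note first that $V_k^+$ contains every $x\in\Omega$ within distance $t=\theta h/(L(R+1))$ of $V_k$. Indeed, if $x\in V_l$, then $|\zeta_k-\zeta_l|\le(R+1)h$. The affine function $B_1(\cdot,\zeta_k)-B_1(\cdot,\zeta_l)$ is thus $L(R+1)h$-Lipschitz, and it is nonpositive on $V_k$.

Now let $Q$ be mixed. A ball $D_Q$ of radius $Ch$ around $Q$ contains two balls $\ball(a,2t_0)\subset V_I$ and $\ball(b,2t_0)\subset\Omega\setminus V_I$, with $t_0=ch$. For $\eps_0$ small we have $t\le t_0$. Let $v\perp b-a$ with $|v|\le t_0$. The segment from $a+v$ to $b+v$ lies in $\Omega\cap D_Q$ and starts in $V_I$, and its final portion of length $t_0$ avoids $\overline{V_I}$. Its last point in $\overline{V_I}$ is therefore followed by an interval of length $t$ in $V_I^+\setminus V_I$. By Fubini's theorem, $\mu(D_Q\cap V_I^+\setminus V_I)\gtrsim\theta h^d$. This set belongs to $\mathcal S_M$ and $\delta^2\le\eps_0\theta$, so \eqref{eq-R1} gives the same bound for $\gamma_1$. The balls $D_Q$ have bounded overlap, and \eqref{eq-hall} follows.

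\emph{Step 2: the cost.} Let $F$ be given by $p_k^1$ and $p_k^2=1_{V_k}$, so that $\lambda_k\asymp h^d$. We evaluate \eqref{eq-E} at the points $\zeta_k$. Outside $W$ we have $p_k^1=1_{V_k}$, so
\[
\sum_kp_k^1B_1(\cdot,\zeta_k)\le m_1^Z+\theta h^21_W.
\]
The same inequality holds for $i=2$. To see this, let $x\in V_k$ and suppose that some $l\ne k$ minimizes $B_2(x,\zeta_l)$. The differences $B_1(x,\zeta_l)-B_1(x,\zeta_k)$ and $B_2(x,\zeta_k)-B_2(x,\zeta_l)$ are nonnegative, and their sum is $O(h^{2+s})$ by \eqref{eq-B}. For $C_0$ large both are at most $\theta h^2$, and in particular $x\in W$. By \eqref{eq-layer}, the integrals in \eqref{eq-E} add up to at most $J_r+Ch^2\eps^2$.

It remains to bound the inner products. Let $A=\nabla^2\varphi(\zeta_k)$ and $\bar u=\lambda_k^{-1}\int_{V_k}(x-\zeta_k)d\gamma_2$. By \eqref{eq-layer} and \eqref{eq-R2}, $z_k-\zeta_k=\bar u+O(h\eps)$. By Taylor's formula, $y_k-T(\zeta_k)=A\bar u+O(h^{1+s})$. Therefore
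\[
-\langle z_k-\zeta_k,y_k-T(\zeta_k)\rangle\le-L^{-1}|z_k-\zeta_k|^2+Ch\eps|z_k-\zeta_k|\lesssim h^2\eps^2.\qedhere
\]
\end{proof}

\subsection{The two sides of a block nearly coincide}
Fix now an arbitrary factorization $F$, let $Z=(z_k)$ be its source means, and put $\omega\eqdef h^2\eps^2+\eta(F)$. Let $H$ and $I_0$ be as in Lemma~\ref{lem-delone}. Lemma~\ref{lem-comp} gives $E(F)-J_r\lesssim\omega$. By \eqref{eq-regret}, both $\Delta$ and $\sum_i\int\reg_id\gamma_i$ are $O(\omega)$. With $d_i\eqdef\reg_i+1_H\dist(\cdot,Z)^2$, Lemma~\ref{lem-delone} yields
\begin{equation}\label{eq-defect}
\sum_i\int d_i\,d\gamma_i\lesssim\omega,\qquad(r-|I_0|)h^{d+2}\lesssim\omega.
\end{equation}
Let $D_k=\Omega\cap\ball(z_k,Rh)$ and $N(k)=\{l:|z_l-z_k|\le2Rh\}$. Call $k$ \emph{separated} if $N(k)\subset I_0$. In that case $|N(k)|\lesssim1$, and we define
\[
V_k=\{x\in D_k:B_1(x,z_k)\le B_1(x,z_l)\text{ for all }l\in N(k)\},\qquad\tau_k=\sum_i\int_{D_k}|p_k^i-1_{V_k}|\,d\gamma_i.
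\]
For every $k$, let $\chi_k=\sum_i\int_{\Omega\setminus D_k}|x-z_k|^2p_k^i\,d\gamma_i$. The \emph{defect} of block $k$ is
\[
e_k\eqdef\sqrt{\chi_k/h^{d+2}}+\begin{cases}\eps+\tau_k/h^d&\text{if $k$ is separated,}\\1&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem-structure}
We have $h^{d+2}\sum_ke_k^2\lesssim\omega$.
\end{lemma}
\begin{proof}
For $x\notin D_k$ we have $|x-z_k|^2\lesssim B_i(x,z_k)-m_i^Z(x)+1_H(x)\dist(x,Z)^2$. This follows from \eqref{eq-far} outside $H$ and from \eqref{eq-B} on $H$. Hence $\sum_k\chi_k\lesssim\omega$ by \eqref{eq-defect}. A ball of radius $2Rh$ contains $O(1)$ points indexed by $I_0$. So at most $C(r-|I_0|)$ indices are not separated, and \eqref{eq-defect} accounts for them.

Let $k$ be separated and let $\rho_k=\sum_i\int_{D_k}d_i\,d\gamma_i$. The sets $D_k$ of separated indices have bounded overlap, so $\sum_k\rho_k\lesssim\omega$. Let $C_1\eps\le\theta\le1$, where $C_1$ is a large constant. Let $W_k$ be the set of $x\in D_k$ such that $|B_1(x,z_l)-B_1(x,z_{l'})|\le\theta h^2$ for some distinct $l,l'\in N(k)$. By \eqref{eq-slab}, $\gamma_i(W_k)\lesssim\theta h^d$. We claim that
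\begin{equation}\label{eq-margin}
d_i\ge\tfrac12\theta h^2\,|p_k^i-1_{V_k}|\qquad\text{on }D_k\setminus W_k.
\end{equation}
On $H$ this is clear, as $d_i\ge h^2$ there. Let $x\in D_k\setminus(W_k\cup H)$, and let $v\in[r]$ minimize $B_1(x,z_v)$. Then $|x-z_v|\le LKh$, so $v\in N(k)$, and $x\in V_k$ if and only if $v=k$. Consider $l\ne v$. If $|x-z_l|>Rh$, then $B_i(x,z_l)-m_i^Z(x)\ge h^2$ by \eqref{eq-far}. Otherwise $l\in N(k)$, so $B_1(x,z_l)-B_1(x,z_v)>\theta h^2$, and \eqref{eq-B} gives for both values of $i$
\[
B_i(x,z_l)-m_i^Z(x)\ge B_i(x,z_l)-B_i(x,z_v)\ge\theta h^2-Ch^{2+s}\ge\tfrac12\theta h^2.
\]
Thus $\reg_i(x)\ge\frac12\theta h^2(1-p_v^i(x))$, which implies \eqref{eq-margin}.

It follows that $\tau_k\lesssim\theta h^d+\rho_k/(\theta h^2)$. This also holds for $\theta>1$, because $\tau_k\lesssim h^d$. Taking $\theta=C_1\eps+(\rho_k/h^{d+2})^{1/2}$ gives $h^{d+2}(\tau_k/h^d)^2\lesssim h^{d+2}\eps^2+\rho_k$. We conclude by summing over $k$, since $rh^d=1$.
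\end{proof}

\subsection{End of the proof of Proposition~\ref{prop-master}}
Fix $k$, write $u=x-z_k$, and let $\E_i$ denote expectation under $p_k^i\gamma_i/\lambda_k$. Put $E_k=\sum_i\E_iB_i(x,z_k)$. By \eqref{eq-E},
\[
\BLOT(F)-\Lambda=2\sum_k\lambda_k\big(E_k-\Phi(\Sigma_k,\Gamma_k)\big).
\]
By Jensen's inequality, $\|T_F-T\|_{L^2(\gamma_1)}^2\le\sum_k\lambda_k\E_1|T_k-T|^2$. In view of Lemma~\ref{lem-structure}, it suffices to prove that
\begin{equation}\label{eq-block}
\lambda_k\big(|E_k-\Phi(\Sigma_k,\Gamma_k)|+\E_1|T_k-T|^2\big)\lesssim h^{d+2}e_k^2.
\end{equation}
Note that $\lambda_k\sum_i\E_i|u|^2\lesssim h^{d+2}+\chi_k\le h^{d+2}(1+e_k^2)$. Let $c_0\in(0,1)$ be a small constant.

\emph{Case $e_k\ge c_0$.} Each of $E_k$, $\tr\Sigma_k$, $\tr\Gamma_k$ and $|y_k-T(z_k)|^2$ is $O(\sum_i\E_i|u|^2)$. Moreover $0\le2\Phi(\Sigma_k,\Gamma_k)\le\tr\Sigma_k+\tr\Gamma_k$ and $\E_1|A_ku|^2\le\tr\Gamma_k$. Hence
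\begin{equation}\label{eq-trivial}
|E_k-\Phi(\Sigma_k,\Gamma_k)|+\E_1|T_k-T|^2\lesssim\sum_i\E_i|u|^2,
\end{equation}
which gives \eqref{eq-block}. Inequality \eqref{eq-trivial} does not require any regularity of $(\gamma_1,\gamma_2)$.

\emph{Case $e_k<c_0$.} Then $k$ is separated, so $V_k$ contains $\Omega\cap\ball(z_k,\kappa h/(4L))$, and hence a ball of radius $ch$. For each unit vector $v$, that ball contains one of radius $c'h$ on which $|\langle u,v\rangle|\ge c'h$. Since $\tau_k\le c_0h^d$, the smaller ball has $p_k^1\gamma_1$-mass $\gtrsim h^d$ if $c_0$ is small. Also $\lambda_k\le\gamma_1(D_k)+\chi_k/h^2\lesssim h^d$. Consequently
\[
\lambda_k\asymp h^d,\qquad ch^2I\preceq\Sigma_k\preceq Ch^2I,\qquad\E_2|u|^2\lesssim h^2.
\]
Let $g\in\mathcal G$ satisfy $|g|\le G$ on $D_k$ and $|g|\le G'|u|^2/h^2$ on $\Omega\setminus D_k$. Compare both $\int gp_k^i\,d\gamma_i$ with $\int_{V_k}g\,d\mu$, using the definitions of $\tau_k$ and $\chi_k$ together with \eqref{eq-R2}. This gives
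\begin{equation}\label{eq-moments}
|\E_1g-\E_2g|\lesssim Ge_k+G'e_k^2.
\end{equation}
Let $A=\nabla^2\varphi(z_k)$, and define the Taylor remainders
\[
g_0(x)=B_1(x,z_k)-\tfrac12\langle u,Au\rangle,\qquad w(x)=T(x)-T(z_k)-Au.
\]
Then $g_0\in\mathcal G$, $|g_0|\lesssim\min(|u|^{2+s},|u|^2)$ and $|w|\lesssim\min(|u|^{1+s},|u|)$. Recall that $h^s\le e_k$ and $\E_1u=0$. Applying \eqref{eq-moments} to the entries of $u$ and $uu^\top$, and to $g_0$, we obtain
\[
|\E_2u|\lesssim he_k,\qquad\|\E_2uu^\top-\Sigma_k\|\lesssim h^2e_k,\qquad|\E_1g_0-\E_2g_0|\lesssim h^2e_k^2.
\]
Furthermore $\E_i|w|^2\lesssim h^{2+2s}+\chi_k/h^d\lesssim h^2e_k^2$. As $T(x)-T(z_k)=Au+w$, the Cauchy--Schwarz inequality gives
\[
|y_k-T(z_k)|\lesssim he_k,\qquad\|\Gamma_k-A\Sigma_kA\|\lesssim h^2e_k.
\]
For $P\succeq0$ and $Q\succ0$ one has $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|/\sqrt{\lambda_{\min}(Q)}$. We apply this to $P=\Sigma_k^{1/2}\Gamma_k\Sigma_k^{1/2}$ and $Q=(\Sigma_k^{1/2}A\Sigma_k^{1/2})^2$, and get $\|A_k-A\|\lesssim e_k$. Since $T_k-T=y_k-T(z_k)+(A_k-A)u-w$, it follows that $\E_1|T_k-T|^2\lesssim h^2e_k^2$.

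For the cost, the identity $B_1(x,z_k)+B_2(x,z_k)=\langle u,Au+w\rangle$ gives
\[
B_1(x,z_k)=\tfrac12\langle u,Au\rangle+g_0,\qquad B_2(x,z_k)=\tfrac12|A^{-1/2}(Au+w)|^2-\tfrac12|A^{-1/2}w|^2-g_0.
\]
The remainder $g_0$ appears with opposite signs, so the estimates above yield
\[
E_k=\tfrac12\tr(A\Sigma_k)+\tfrac12\tr(A^{-1}\Gamma_k)+O(h^2e_k^2).
\]
Finally $\Gamma_k=A_k\Sigma_kA_k$ and $\Phi(\Sigma_k,\Gamma_k)=\tr(A_k\Sigma_k)$. Therefore
\[
E_k-\Phi(\Sigma_k,\Gamma_k)=\tfrac12\tr\big(A^{-1}(A_k-A)\Sigma_k(A_k-A)\big)+O(h^2e_k^2)=O(h^2e_k^2).
\]
This proves \eqref{eq-block}, and with it Proposition~\ref{prop-master}. \qed

\begin{rmq}\label{rmq-small}
In Proposition~\ref{prop-master}, the condition $\eps\le\eps_0$ may be replaced by $\delta\le\eps_0/2$. Indeed, if $h^s>\eps_0/2$, then $h^2\eps^2\gtrsim1$, while the left-hand side is $O(1)$ by \eqref{eq-trivial}.
\end{rmq}

\section{Proofs}

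\subsection{Proof of Proposition~\ref{prop-affine}}\label{proof-affine}
The identities of Appendix~\ref{app-reduction} use no bound on the density. Apply them with $\gamma_1=\gamma_2=\mu$, with $\Omega$ the convex hull of the support, and with $\varphi(x)=\frac12\langle x,Ax\rangle+\langle b,x\rangle$. Then $B_1=B_2=\frac12|A^{1/2}(x-z)|^2$, and $J_r=\KM_r((A^{1/2})_\#\mu)$. As the support is infinite, $J_j$ is strictly decreasing in $j$. So a minimizer for $J_r$ has distinct points and Voronoi cells $V_k$ of positive mass. The boundaries of these cells are $\mu$-null.

By \eqref{eq-regret}, $E(F)\ge J_r$ for every $F$. Conversely, take a minimizer $(\zeta_k)$ and set $p_k^1=p_k^2=1_{V_k}$. Then $y_k=T(z_k)$, so the inner products in \eqref{eq-E} are nonnegative and $E(F)\le J_r$. This proves the formula. If $F$ is any optimal factorization, then \eqref{eq-regret} forces $J(Z)=J_r$ and $\reg_1=\reg_2=0$ almost everywhere. Hence $p_k^1=p_k^2=1_{V_k}$ almost everywhere, that is, $\nu_k=T_\#\mu_k$. \qed

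\subsection{Proof of Proposition~\ref{prop-main}}\label{proof-main}
Take $\gamma_1=\gamma_2=\mu$, which is $(M,0)$-regular, and recall that $\Lambda=\OT(\mu,\nu)$. By \eqref{eq-regret} and \eqref{eq-B},
\[
\LOT_r(\mu,\nu)-\OT(\mu,\nu)\ge2J_r\ge2\KM_r(\mu)/L\ge c\,r^{-2/d}.
\]
The upper bound is Proposition~\ref{prop-master} with $\eps=h^s$, together with Remark~\ref{rmq-small}. \qed

\subsection{Proof of Proposition~\ref{prop-sharp}}\label{proof-sharp}
An optimal factorization maximizes $\sum_k\lambda_kz_ky_k$. The $y_k$ are distinct. Otherwise we could merge two blocks without changing this sum, and then increase it strictly by splitting a block at the medians of its two atomless sides. Order the blocks so that $y_1<\dots<y_r$. The coupling $\sum_k\lambda_k\mu_k\otimes\delta_{y_k}$ must be optimal between its marginals, hence monotone. So the $\mu_k$ are uniform on consecutive intervals of lengths $\lambda_k$, and $z_1<\dots<z_r$. The same argument on the other side gives $\nu_k=T_\#\mu_k$.

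On block $k$ we have $T(x)=T(z_k)+a_ku+u^2$, with $u=x-z_k$ and $a_k\in[1,3]$. Thus $\Sigma_k=\lambda_k^2/12$ and $\Gamma_k=a_k^2\Sigma_k+\lambda_k^4/180$, and the covariance of $x$ and $T(x)$ under $\mu_k$ is $a_k\Sigma_k$. Therefore
\[
\OT(\mu,\nu)-\BLOT(F)=2\sum_k\lambda_k\big(\sqrt{\Sigma_k\Gamma_k}-a_k\Sigma_k\big)=\sum_k\frac{\lambda_k^5/90}{\sqrt{\Gamma_k/\Sigma_k}+a_k}\gtrsim\sum_k\lambda_k^5\ge r^{-4}.\qed
\]

\subsection{Proof of Proposition~\ref{prop-stat} and Corollary~\ref{coro-stat}}\label{proof-stat}
We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl}, which with Sauer's lemma give the following. Let $\mathcal S$ have VC dimension $V\ge1$, and let $P_n$ be the empirical measure of $n\ge2$ i.i.d.\ samples from $P$. With probability at least $1-n^{-2}/2$,
\[
|P_n(S)-P(S)|\le a\sqrt{P(S)}+a^2\quad\text{for all }S\in\mathcal S,\qquad\text{where }a^2=CV\log n/n.
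\]
The space $\mathcal G$ has dimension $O(d^2)$, so the VC dimension of $\mathcal S_M$ is bounded in terms of $M$ and $d$. Both $\gamma_1=\hat\mu_n$ and $\gamma_2=(T^{-1})_\#\hat\nu_n$ are empirical measures of i.i.d.\ samples from $\mu$. With probability at least $1-n^{-2}$, the pair is therefore $(M,\delta)$-regular with $\delta^2=Cr\log n/n$, and the condition $r\log n\le cn$ makes $\delta$ as small as needed. Here $\Lambda=\OT(\mu,\nu)+\xi_n$. Proposition~\ref{prop-master} and Remark~\ref{rmq-small} give the stated bound with $\|T_F-T\|_{L^2(\hat\mu_n)}^2$ in place of $\|\hat T_F-T\|_{L^2(\mu)}^2$.

Let $Q$ be one of the cubes used to define $\hat T_F$. For an affine map $f$ we have $\int_Q|f|^2d\mu\asymp h^d\sup_Q|f|^2$ and $|f|^2\in\mathcal G$. For $\delta$ small, \eqref{eq-R2} then gives $\int_Q|f|^2d\mu\le2\int_Q|f|^2d\hat\mu_n$. Let $f_Q$ be the first-order Taylor expansion of $T$ at the center of $Q$, so that $|T-f_Q|\lesssim h^{1+s}$ on $Q$. The map $\hat T_F-f_Q$ is the orthogonal projection of $T_F-f_Q$ onto the affine maps in $L^2(\hat\mu_n|_Q)$. Hence
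\[
\int_Q|\hat T_F-f_Q|^2d\mu\le2\int_Q|T_F-f_Q|^2d\hat\mu_n.
\]
Summing over $Q$ gives $\|\hat T_F-T\|_{L^2(\mu)}^2\lesssim\|T_F-T\|_{L^2(\hat\mu_n)}^2+h^{2+2s}$. This proves Proposition~\ref{prop-stat}.

For the rank chosen in Corollary~\ref{coro-stat}, $r\log n/n\to0$ and the right-hand side of Proposition~\ref{prop-stat} is $O(\beta_n)$. The bound in expectation follows because $\BLOT$ is bounded and $\E|\xi_n|\lesssim n^{-1/2}$. If $d<4+2s$, then $\sqrt n\,\beta_n\to0$, and the central limit theorem for $\xi_n$ gives the last claim. \qed

\end{document}
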